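\documentclass[12pt,twoside]{report}
\usepackage{amsmath,amssymb,enumerate,geometry}
\newtheorem{thm}{Theorem}[chapter]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newenvironment{prf}{\textbf{Proof.}}{\hfill$\Box$\\}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\title{Direct and converse theorems on finite-time stability for differential inclusions with applications to neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study differential inclusions that are measurable in time and upper semicontinuous in the state, with compact convex values and linear growth. The Lyapunov conditions for finite-time stability given by Matusik, Nowakowski, Plaskacz and Rogowski are not necessary, even for a linear control system. We weaken them by requiring positive definiteness only on an unbounded set of times, and we prove converse theorems. Together with an ordinary nonstrict Lyapunov function, the weakened condition characterizes strong finite-time stability with locally bounded settling time. The function can be taken $C^1$ in the state. For one-sided Lipschitz inclusions we characterize the corresponding weak notions by functions that are locally Lipschitz in the state. Continuity of the settling time is never assumed. Without the one-sided Lipschitz condition a continuous weak Lyapunov function of this kind need not exist. An asynchronous Hopfield network satisfies the new conditions but not the earlier ones.\\
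\textbf{Keywords:} finite-time stability, differential inclusions, converse Lyapunov theorem, viability, contingent derivative, neural networks
\end{abstract}

\chapter{Introduction}
This paper is about Lyapunov characterizations of finite-time stability of the origin for an inclusion $x'\in F(t,x)$. The map $F$ is Lebesgue--Borel measurable and upper semicontinuous in $x$, and has compact convex values and linear growth. Stability is called weak if some solution from each initial point reaches the origin, and strong if all solutions do. Matusik, Nowakowski, Plaskacz and Rogowski \cite[Theorems 2.6--2.8]{MNPR} derived weak finite-time stability from the inequality
\begin{equation*}
\inf_{v\in F(t,x)}D_{\uparrow}V(t,x)(1,v)\leq -c(t)g(V(t,x))
\end{equation*}
and strong finite-time stability from
\begin{equation*}
\sup_{v\in F(t,x)}D_{\downarrow}V(t,x)(1,v)\leq -c(t)g(V(t,x)).
\end{equation*}
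Here $c\geq0$, the function $1/g$ is integrable at zero, and $V$ is positive definite and at least continuous. Their theorems also bound the settling time locally uniformly in the initial point. We call this conclusion equi-finite-time stability.

These hypotheses force more than the conclusion. At almost every $t_0$ with $c(t_0)>0$, the settling time from $(t_0,x_0)$ must tend to $t_0$ as $x_0\to0$. This excludes an oscillator that can be pushed in only one direction, and a network whose neurons work in turn.

We keep both inequalities, but require $V(t,\cdot)$ to be positive definite only for an unbounded set of times $t$. We call such a function \emph{recurrently definite}. The results are as follows.
\begin{enumerate}
\item Strong equi-finite-time stability, local or global, is \emph{equivalent} to the existence of a recurrently definite solution of the second inequality together with an ordinary nonstrict Lyapunov function (Theorem \ref{strong}). Nothing further is assumed about $F$, and $V$ can be taken $C^1$ in $x$.
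\item If $F$ is one-sided Lipschitz, weak global equi-finite-time stability is \emph{equivalent} to the existence of a recurrently definite solution of the first inequality that is locally Lipschitz in $x$ (Theorem \ref{wglobal}). The same holds locally, with the extra requirement that $V$ be eventually positive on each small sphere (Theorem \ref{wlocal}).
\item Without the one-sided Lipschitz condition there may be no continuous function of this kind (Example \ref{ex2}). Lower semicontinuous functions still characterize weak global finite-time stability (Theorem \ref{wglobal}).
\end{enumerate}
As in \cite{MNPR}, the global statements use $\int_0^\infty c=\infty$ and the local ones use $\int_t^\infty c>0$ for all $t$. The direct halves contain the three theorems of \cite{MNPR}. In the converse halves $c$ is constructed, while $g$ may be prescribed, for instance $g(v)=v^\alpha$ with any $\alpha\in(0,1)$. In the global case the estimate of the largest settling time over a given compact set can be made exact.

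Bhat and Bernstein \cite{BB} proved a converse theorem for continuous autonomous equations with forward uniqueness and a continuous settling time. A time-varying version, again with a continuous settling time, is in \cite{HND}. Autonomous inclusions are treated in \cite{MP}, fixed-time stability of autonomous equations in \cite{LEPP}, and prescribed finite-time rates for autonomous equations in \cite{JP}. To our knowledge, the theorems below are the first characterizations by continuous Lyapunov functions that cover every locally bounded settling time, continuous or not.

Several ideas are borrowed. The use of viability for the weak direct theorems comes from \cite{FP,MNPR}. Semidefinite Lyapunov functions are classical for asymptotic stability \cite{IKO}. The minimal time is a standard lower semicontinuous Lyapunov function in viability theory \cite{A}. Proposition \ref{barrier} is a time-measurable relative of converse barrier theorems \cite{MS}, and its proof relaxes the dynamics and then mollifies, in the spirit of \cite{Vi,CLS,TP}. The main new step is Proposition \ref{construction}, which assembles a nested sequence of barriers into one finite-time Lyapunov function.

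\chapter{Characterization of finite-time stability for a measurable differential inclusion}
We first fix the notions and recall a viability theorem. We then prove a decay estimate, which gives the direct theorems, and carry out the construction that gives the converse ones.

Let $B$ be the open unit ball of $\R^n$ and let $a^+=\max\{a,0\}$. The inclusion under study is
\begin{equation}\label{di}
x'(t)\in F(t,x(t)),
\end{equation}
where $F:[0,\infty)\times\R^n\multimap\R^n$ always satisfies
\begin{equation}\label{F}
\left\{
\begin{array}{l}
F\text{ has nonempty compact convex values and is Lebesgue--Borel measurable},\\
F(t,\cdot)\text{ is upper semicontinuous for a.a. }t,\\
|F(t,x)|\leq\mu(t)(1+|x|)\text{ with }\mu\text{ locally integrable},\\
0\in F(t,0)\text{ for a.a. }t.
\end{array}
\right.
\end{equation}
After setting $F=\{0\}$ on a null set of times, these conditions hold for all $t$. For local questions, a map given only near the origin is extended by composing it with the projection onto a small closed ball.

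We use the following standard consequences of the first three conditions \cite{De}. Solutions exist forward and backward from every point. They satisfy $1+|x(s)|\leq(1+|x(t)|)\exp|\int_t^s\mu|$. On a compact interval, every bounded sequence of solutions has a subsequence converging uniformly to a solution.

Some weak statements use the \emph{one-sided Lipschitz condition} of \cite{DF}:
\begin{equation}\label{L}
\left\{
\begin{array}{l}
\text{for each }R>0\text{ there is an integrable }\ell_R\geq0\text{ on }[0,R]\text{ such that,}\\
\text{for a.a. }t\in[0,R],\text{ all }x,y\in RB\text{ and all }u\in F(t,y),\\
\text{some }v\in F(t,x)\text{ satisfies }\langle x-y,v-u\rangle\leq\ell_R(t)|x-y|^2.
\end{array}
\right.
\end{equation}
It holds for Lipschitz maps, and also for some discontinuous ones.

A solution from $(t_0,x_0)$ \emph{settles by} $T\geq t_0$ if it vanishes on $[T,\infty)$. The origin is called
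\begin{itemize}
\item \emph{weak global finite-time stable} if from every point some solution settles by a finite time;
\item \emph{weak global equi-finite-time stable} if for every compact $K\subset[0,\infty)\times\R^n$ there is $T$ such that from each point of $K$ some solution settles by $T$;
\item \emph{weak (strong) local equi-finite-time stable} if for all $t_0\geq0$ and $\varepsilon>0$ there are $\delta>0$ and $T$ such that, for $|x_0|<\delta$, some (every) solution from $(t_0,x_0)$ stays in $\varepsilon B$ and settles by $T$;
\item \emph{strong global equi-finite-time stable} if it has the strong local property and, for every compact $K$, all solutions from $K$ settle by a common time.
\end{itemize}

The contingent epiderivative $D_\uparrow V(p)(w)$ and hypoderivative $D_\downarrow V(p)(w)$ are the lower and upper limits of $(V(p+hw')-V(p))/h$ as $h\to0^+$ and $w'\to w$; see \cite{AF}. Put
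\begin{equation*}
D_wV(t,x)=\inf_{v\in F(t,x)}D_\uparrow V(t,x)(1,v),\qquad
D_sV(t,x)=\sup_{v\in F(t,x)}D_\downarrow V(t,x)(1,v).
\end{equation*}
An inequality for $D_w$ or $D_s$ is always required for $t$ in a full measure set that does not depend on $x$.

A \emph{gain} is a locally integrable function $c:[0,\infty)\to[0,\infty)$. A \emph{rate} is a continuous increasing function $g:[0,\infty)\to[0,\infty)$ with $g(0)=0$ and
\begin{equation*}
G(v)=\int_0^v\frac{ds}{g(s)}<\infty\quad\text{for all }v>0.
\end{equation*}
If $G(\infty)=\infty$, we set $\Gamma=G^{-1}$ on $[0,\infty)$ and $\Gamma=0$ on $(-\infty,0]$. Then $\Gamma\in C^1(\R)$ and $\Gamma'=g\circ\Gamma$.

A tube $P$ with values in an open set is \emph{absolutely continuous} if, for every compact time interval and every compact subset $K$ of that open set, there is an integrable $m$ with $\dist(z,P(s))\leq|\int_t^sm|$ for all $s,t$ in the interval and all $z\in P(t)\cap K$.

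Let $\mathcal O$ be an open neighborhood of the origin, and let $V:[0,\infty)\times\mathcal O\to[0,\infty)$ satisfy $V(t,0)=0$ for all $t$. We write $V\in\mathcal A$ if on each set $[0,b]\times K$, with $K\subset\mathcal O$ compact,
\begin{equation*}
|V(t,x)-V(s,y)|\leq L|x-y|+\Big|\int_s^tm\Big|
\end{equation*}
for some constant $L$ and integrable $m$. This class contains the locally Lipschitz functions. Given a gain $c$ and a rate $g$, we call $V$
\begin{itemize}
\item a \emph{weak Lyapunov function} if each $V(t,\cdot)$ is lower semicontinuous, the tube $t\mapsto\mathcal Epi\,V(t,\cdot)\subset\mathcal O\times\R$ is absolutely continuous, and $D_wV\leq-c\,g(V)$ for $x\neq0$;
\item a \emph{strong Lyapunov function} if $V\in\mathcal A$ and $D_sV\leq-c\,g(V)$ for $x\neq0$.
\end{itemize}
Every strong Lyapunov function is a continuous weak one. Positive definiteness is not part of either definition. We set
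\begin{equation*}
E(V)=\{t\geq0:\ V(t,x)>0\text{ for all }x\in\mathcal O\setminus\{0\}\}
\end{equation*}
and call $V$ \emph{recurrently definite} if $E(V)$ is unbounded. The settling time will be estimated by
\begin{equation}\label{TV}
T_V(t_0,x_0)=\inf\Big\{t\in E(V):\ t\geq t_0,\ \int_{t_0}^tc\geq G(V(t_0,x_0))\Big\}.
\end{equation}
For positive definite $V$, that is for $E(V)=[0,\infty)$, this is the estimate of \cite{MNPR}.

The following is the sufficiency part of the viability theorem of Frankowska and Plaskacz \cite{FP}.

\begin{thm}\label{viab}
Let $P:[a,b]\multimap\R^d$ be an absolutely continuous tube with nonempty closed values. Let $\hat F:[a,b]\times\R^d\multimap\R^d$ satisfy the first two conditions in (\ref{F}) and be bounded by an integrable function of $t$. Suppose that for a.a. $t$ and all $z\in P(t)$ the set $\{1\}\times\hat F(t,z)$ meets the contingent cone to the graph of $P$ at $(t,z)$. Then from every point of $P(a)$ there is a solution of $z'\in\hat F(t,z)$ with $z(t)\in P(t)$ on $[a,b]$.
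\end{thm}

For a rational vector $q$ and an open ball $Q$ with rational center and radius, put
\begin{equation*}
H_{Q,q}(t)=\sup\{\langle q,u\rangle:\ z\in Q,\ u\in F(t,z)\}.
\end{equation*}
This function is measurable by the measurable projection theorem, and it is locally integrable. Let $D_F$ be the full measure set of common Lebesgue points of these countably many functions.

\begin{lem}\label{basic}\
\begin{enumerate}[(i)]
\item If $t\in D_F$ and $y$ is a solution from $(t,x)$, then every real function $\Psi$ satisfies
\[
D_w\Psi(t,x)\leq\liminf_{h\to0^+}\frac{\Psi(t+h,y(t+h))-\Psi(t,x)}{h}.
\]
\item Assume (\ref{L}). For $b>0$ and a bounded set $K\subset\R^n$ there is $\Lambda$ with the following property. If $t\in[0,b]$, $x,\tilde x\in K$ and $y$ is a solution from $(t,x)$, then some solution $\tilde y$ from $(t,\tilde x)$ satisfies $|\tilde y-y|\leq\Lambda|\tilde x-x|$ on $[t,b]$.
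\end{enumerate}
\end{lem}
\begin{prf}
(i) For $Q\ni x$ we have $\limsup_{h\to0^+}\langle q,(y(t+h)-x)/h\rangle\leq H_{Q,q}(t)$. Hence the difference quotients of $y$ are bounded. Let $u$ be a cluster point. Shrinking $Q$ and using upper semicontinuity gives $\langle q,u\rangle\leq\max_{v\in F(t,x)}\langle q,v\rangle$ for all rational $q$. Thus $u\in F(t,x)$, and the claim follows.

(ii) This is the Filippov type estimate of \cite{DF}. Take $R\geq b$ such that all solutions from $[0,b]\times K$ stay in $RB$ up to time $b$. For $|z|<R$ replace $F(s,z)$ by
\[
\{v\in F(s,z):\ \langle z-y(s),v-y'(s)\rangle\leq\ell_R(s)|z-y(s)|^2\}.
\]
Up to a null set of times, the new map satisfies the first three conditions in (\ref{F}) on $[t,b]$. So it has a solution $\tilde y$ from $(t,\tilde x)$. Gronwall's inequality gives the estimate with $\Lambda=\exp\int_0^R\ell_R$.
\end{prf}

\begin{prop}[Decay estimate]\label{decay}
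Let $V$ be a weak (strong) Lyapunov function. Let $R\bar B\subset\mathcal O$, $|x_0|<R$ and $b>t_0$. Then some (every) solution from $(t_0,x_0)$ satisfies
\begin{equation}\label{dec}
G(V(t,x(t)))\leq\Big(G(V(t_0,x_0))-\int_{t_0}^tc\Big)^+
\end{equation}
for all $t\in[t_0,b]$ such that $x([t_0,t])\subset RB$.
\end{prop}
\begin{prf}
In the strong case $w(t)=V(t,x(t))$ is absolutely continuous. Almost everywhere on $\{w>0\}$ we have $w'\leq D_\downarrow V(t,x(t))(1,x'(t))\leq-c\,g(w)$. So $(G\circ w)'\leq-c$ on every interval on which $w>0$. In particular $w$ cannot leave zero, and (\ref{dec}) follows.

In the weak case put $w_0=V(t_0,x_0)$ and
\begin{gather*}
P(t)=\{(x,w):|x|<R,\ w\geq V(t,x)\}\cup\{(x,w):|x|\geq R,\ w\geq0\},\\
\hat F(t,x,w)=F_R(t,x)\times\{-c(t)g(\min\{w^+,w_0\})\},
\end{gather*}
where $F_R=F$ for $|x|<R$ and $F_R=\mu(t)(1+R)\bar B$ otherwise. The map $\hat F$ satisfies the assumptions of Theorem \ref{viab}. The sets $P(t)$ are closed. The tube is absolutely continuous, because its second part is constant and $\mathcal Epi\,V(s,\cdot)\subset P(s)$.

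We check tangency. If $x=0$ or $|x|\geq R$, every $P(s)$ contains $\{x\}\times[0,\infty)$. Since $g(0)=0$, the velocity $0\in F_R(t,x)$ gives a tangent direction. Let $0<|x|<R$. The epiderivative is lower semicontinuous in the direction, so some $v\in F(t,x)$ has $D_\uparrow V(t,x)(1,v)\leq-c(t)g(V(t,x))$. If $w=V(t,x)$, then $(1,v,\lambda)$ is tangent for all $\lambda\geq-c(t)g(w)$. If $w>V(t,x)$, it is tangent for all $\lambda$.

Theorem \ref{viab} gives a solution $(x,w)$ in $P$ starting from $(x_0,w_0)$. We have $0\leq w\leq w_0$ and $w'=-c\,g(w)$, so $G(w(t))$ equals the right-hand side of (\ref{dec}). While $x$ stays in $RB$, it solves (\ref{di}) and $V(t,x(t))\leq w(t)$. Afterwards we continue it by any solution.
\end{prf}

We turn to the converse direction. Let $\mathcal S$ be the class of functions that are $C^\infty$ in $x$ and whose $x$-derivatives of every order $\geq0$ are locally Lipschitz in $(t,x)$.

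Given locally Lipschitz functions $f_j$, we call weights $\varepsilon_j\in(0,2^{-j}]$ \emph{small} if $\varepsilon_jf_j$ has supremum norm and Lipschitz constant at most $2^{-j}$ on $\{t\leq j,\ |x|\leq j\}$. If $f_j\in\mathcal S$, we require the same of the $x$-derivatives of order at most $j$. Small weights always exist, and $\sum\varepsilon_jf_j$ is then locally Lipschitz, respectively in $\mathcal S$. If $D_sf_j\leq0$ for all $j$, the same holds for the sum. Indeed, $D_s$ is subadditive and the local Lipschitz constants of the tails tend to zero.

\begin{prop}[Barriers]\label{barrier}
Assume $|F(t,x)|\leq1+|x|$, and in the weak case assume also (\ref{L}). Let $r>0$, let $M\subset[0,b]\times\R^n$ be closed, and let $Z\subset M$ be nonempty and compact. Suppose that from each point of $Z$ some (every) solution has its graph in $M$ up to time $b$. Then there is a locally Lipschitz function $\Psi:[0,b]\times\R^n\to[0,\infty)$, belonging to $\mathcal S$ in the strong case, such that:
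\begin{enumerate}[(i)]
\item $\Psi=0$ on $Z$, $\Psi>0$ outside $M$, and $\Psi\geq1$ where $\dist(\cdot,M)\geq r$;
\item $D_w\Psi\leq0$ (respectively $D_s\Psi\leq0$);
\item from each $(t,x)$ some (every) solution $y$ has $\Psi(s,y(s))\leq\Psi(t,x)$ for $s\in[t,b]$.
\end{enumerate}
\end{prop}
\begin{prf}
All terms $O(h)$ below are uniform for $x$ in bounded sets.

\emph{Weak case.} Put
\[
\Psi(t,x)=\frac1r\min_y\max_{s\in[t,b]}\dist((s,y(s)),M),
\]
where $y$ runs over the solutions from $(t,x)$. The minimum is attained by compactness. Property (i) is clear, a minimizer gives (iii), and (ii) follows from Lemma \ref{basic}(i). By Lemma \ref{basic}(ii), $\Psi$ is locally Lipschitz in $x$, uniformly in $t$.

Let $y$ be a minimizer for $(t,x)$ and let $t<t+h\leq b$. Then $\Psi(t+h,y(t+h))\leq\Psi(t,x)$. Following $y$ until $t+h$ and continuing optimally gives $\Psi(t,x)\leq\Psi(t+h,y(t+h))+O(h)$. Since $y(t+h)=x+O(h)$, the function $\Psi$ is also locally Lipschitz in $t$.

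\emph{Strong case.} It suffices to prove the following claim. If $A\subset[0,b]\times\R^n$ is closed and disjoint from $M$, then there is $\beta\in\mathcal S$ with $0\leq\beta\leq1$, $D_s\beta\leq0$, $\beta=0$ on $Z$ and $\beta=1$ on $A$. Indeed, let $\beta_j$ correspond to $A_j=\{\dist(\cdot,M)\geq r/j\}$. Then $\Psi=\beta_1+\sum\varepsilon_j\beta_j$, with small weights, satisfies (i) and (ii). Property (iii) follows by integration along solutions. In proving the claim we may assume $A\neq\varnothing$.

\emph{Step 1: a penalized problem.} Put
\[
e(t,x,v)=\inf\{|x-z|+|v-u|:\ z\in\R^n,\ u\in F(t,z)\}.
\]
This function is measurable in $t$ by the projection theorem, and is $1$-Lipschitz in $x$ and in $v$. Moreover,
\begin{equation}\label{e}
|v|\leq1+|x|+e(t,x,v),\qquad e(t,x,0)\leq1+|x|.
\end{equation}
Define
\[
\rho(t,x)=\inf\Big\{\int_t^se(\tau,y,y')\,d\tau+\dist((s,y(s)),A)\Big\},
\]
where $s\in[t,b]$ and $y$ is any absolutely continuous curve on $[t,s]$ with $y(t)=x$. Then $0\leq\rho\leq\dist(\cdot,A)$. By concatenation, every absolutely continuous $y$ satisfies
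\begin{equation}\label{dpp}
\rho(t,y(t))\leq\rho(t+h,y(t+h))+\int_t^{t+h}e(\tau,y,y')\,d\tau.
\end{equation}
By (\ref{e}) and Gronwall's inequality, curves of bounded cost starting in a bounded set are uniformly bounded.

\emph{Step 2: $\rho$ is locally Lipschitz.} Given a competitor $(s,y)$ for $(t,x)$, consider the curve $y+\lambda\,(\tilde x-x)$ with $\lambda(\tau)=(1-(\tau-t)/h)^+$. Its cost exceeds that of $y$ by at most
\[
\Big(\int_t^s(\lambda+|\lambda'|)\,d\tau+\lambda(s)\Big)|\tilde x-x|\leq(1+h)|\tilde x-x|.
\]
Letting $h\to0$ shows that $\rho$ is $1$-Lipschitz in $x$.

A constant curve in (\ref{dpp}) gives $\rho(t,x)\leq\rho(t+h,x)+O(h)$. For the reverse inequality take a competitor $(s,y)$ of cost $J\leq\rho(t,x)+1$. Put $s_1=\min\{s,t+h\}$ and $I=\int_t^{s_1}e(\tau,y,y')\,d\tau$. Then $\rho(t+h,y(s_1))\leq J-I+h$, and $|y(s_1)-x|\leq I+O(h)$ by (\ref{e}). Hence $\rho(t+h,x)\leq J+O(h)$.

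\emph{Step 3: $\rho>0$ on $Z$.} Suppose that $\rho(t,x)=0$, and take a minimizing sequence $(s_k,y_k)$. Continue each $y_k$ to $[t,b]$ by a solution. Then $e(\cdot,y_k,y_k')\to0$ in $L^1$, so the $y_k'$ are uniformly integrable by (\ref{e}). Along a subsequence $s_k\to s$, $y_k\to y$ uniformly, $y_k'\to y'$ weakly in $L^1$, and $e(\cdot,y_k,y_k')\to0$ almost everywhere.

By upper semicontinuity, $\dist(y_k'(\tau),F(\tau,y(\tau)))\to0$ for a.a. $\tau$. Convexity and Mazur's lemma show that $y$ is a solution. Since $(s,y(s))\in A$, the point $(t,x)$ is not in $Z$. By compactness, $\rho\geq3\kappa$ on $Z$ for some $\kappa>0$.

\emph{Step 4: smoothing.} Let $\delta=\kappa/(1+b)$. Let $W$ be the convolution of $\rho$ in $x$ with a smooth probability density supported in $\delta B$. Then $W\in\mathcal S$ and $|W-\rho|\leq\delta$. Averaging (\ref{dpp}) over translates of $y$ shows that $W$ satisfies (\ref{dpp}) with $e+\delta$ in place of $e$.

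Fix $t\in D_F\cap(0,b)$ at which $\partial_tW(t,x)$ exists for all rational $x$. Almost every $t$ has this property. The time difference quotients of $W$ are locally equi-Lipschitz in $x$, and $\nabla_xW$ is continuous. Hence $W$ is differentiable at $(t,x)$ for every $x$. We show that
\begin{equation}\label{W}
\partial_tW(t,x)+\langle\nabla_xW(t,x),v\rangle\geq-\delta\quad\text{for all }x\text{ and all }v\in F(t,x).
\end{equation}
Fix $x$ and $\eta\in(0,1)$. Choose a rational ball $Q\ni x$ of diameter less than $\eta$ and a rational $q$ with $|q+\nabla_xW(t,x)|<\eta$. The measurable selection theorem provides measurable $z(\tau)\in Q$ and $u(\tau)\in F(\tau,z(\tau))$ with $\langle q,u(\tau)\rangle\geq H_{Q,q}(\tau)-\eta$. Put $y(s)=x+\int_t^su$. We have $|u|\leq2+|x|$. For $\tau$ near $t$ we have $y(\tau)\in Q$, and so $e(\tau,y,y')\leq\eta$. Therefore
\begin{align*}
-(\eta+\delta)h&\leq W(t+h,y(t+h))-W(t,x)\\
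&\leq h\big(\partial_tW(t,x)-H_{Q,q}(t)+\eta(3+|x|)\big)+o(h).
\end{align*}
Since $H_{Q,q}(t)\geq\langle q,v\rangle$, letting $h\to0$ and then $\eta\to0$ proves (\ref{W}).

Finally, $W+\delta t\leq\kappa$ on $A$ and $W+\delta t\geq2\kappa$ on $Z$. Take $\beta=\theta(W+\delta t)$, where $\theta$ is smooth and nonincreasing, equal to $1$ on $(-\infty,\kappa]$ and to $0$ on $[2\kappa,\infty)$. By (\ref{W}), $D_s\beta\leq0$.
\end{prf}

A sum of weak barriers need not be a weak barrier, because the terms may require different velocities. The next construction arranges the barriers so that at most one of them matters at each point.

\begin{prop}\label{construction}
Let $g$ be a rate with $G(\infty)=\infty$. Suppose that the origin is equi-finite-time stable in one of the four senses above, and in the weak cases assume (\ref{L}). Then there are a gain $c$ with $\int_t^\infty c>0$ for all $t$ and a recurrently definite weak (strong) Lyapunov function $V\in\mathcal A$ on $\mathcal O=\R^n$, with the following properties.
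\begin{enumerate}[(i)]
\item In the local cases, for each $\varepsilon>0$ there is $t_\varepsilon$ such that $V(t,x)>0$ for $t\geq t_\varepsilon$ and $|x|\geq\varepsilon$.
\item In the global cases $\int_0^\infty c=\infty$. If a compact set $K$ and a time $T$ are given such that from each point of $K$ some (every) solution settles by $T$, then $V$ and $c$ can be chosen with $T_V\leq T$ on $K$.
\item In the strong cases $V(t,\cdot)$ is $C^1$. In all cases $V$ is locally Lipschitz if $\mu$ is locally bounded.
\end{enumerate}
\end{prop}
\begin{prf}
\emph{Step 1: change of time.} Put $m=1+\mu$, $\sigma(t)=\int_0^tm$ and $\tilde F(\sigma(t),x)=F(t,x)/m(t)$. Both $\sigma$ and $\sigma^{-1}$ are locally absolutely continuous. The change therefore preserves null sets, solutions, (\ref{F}), (\ref{L}) and the stability properties. Also $|\tilde F|\leq1+|x|$.

If $\tilde V$ is locally Lipschitz, then $V(t,x)=\tilde V(\sigma(t),x)$ belongs to $\mathcal A$, and is locally Lipschitz when $\mu$ is locally bounded. Where $\sigma'(t)=m(t)$, the quantities $D_wV$ and $D_sV$ are $m(t)$ times those of $\tilde V$ with respect to $\tilde F$. A gain $\tilde c$ becomes $m\cdot(\tilde c\circ\sigma)$. So we may assume $\mu\equiv1$ and look for a locally Lipschitz $V$.

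\emph{Step 2: a sequence of barriers.} In the local cases put $\varrho_1=\infty$, $\varrho_k=1/k$ for $k\geq2$, and $K_k=\varnothing$. In the global cases put $\varrho_k=\infty$ and $K_k=[0,k]\times k\bar B$. We read $\infty\bar B$ as $\R^n$. Let $T_0=-1$ and $T_1=T$. If no pair $K,T$ is given, take $K=\varnothing$ and $T=1$.

We define times $T_k$ and compact sets $Z_k$ inductively. Write $b_k=T_k+3$ and
\[
M_k=\big([0,T_{k-1}+1]\times\R^n\big)\cup\big([0,T_k]\times\varrho_k\bar B\big)\cup\big([0,b_k]\times\{0\}\big).
\]
The induction hypothesis is that $Z_k$ contains $[0,b_k]\times\{0\}$ and that $(M_k,Z_k)$ satisfies the assumption of Proposition \ref{barrier} on $[0,b_k]$. Zero is a solution, and in the strong cases local stability makes it the only solution from any point $(t,0)$. Hence the hypothesis holds for $Z_1=K\cup([0,b_1]\times\{0\})$.

Suppose that it holds for $k$. By stability there are $r_k\in(0,1/(k+1)]$ and $T_{k+1}>b_k$ such that from each point of $(\{b_k\}\times r_k\bar B)\cup K_k$ some (every) solution stays in $\varrho_{k+1}\bar B$ and settles by $T_{k+1}$. Let $\Psi_k$ be given by Proposition \ref{barrier} for $M_k,Z_k,r_k$. Put
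\[
Y_k=\{\Psi_k\leq1/2\},\qquad Z_{k+1}=Y_k\cup K_k\cup([0,b_{k+1}]\times\{0\}).
\]
For $s\in[T_k+1,b_k]$ we have $\dist((s,x),M_k)\geq\min\{1,|x|\}$, so $\Psi_k(s,x)\geq1$ if $|x|\geq r_k$. By Proposition \ref{barrier}(iii), from each $(t,x)\in Y_k$ some (every) solution has $|y(s)|<r_k$ for $s\in[\max\{t,T_k+1\},b_k]$.

The growth bound, applied backward from $b_k$, shows that $Y_k$ is bounded, hence compact. By the choice of $r_k$ and $T_{k+1}$, some (every) continuation of $y$ past $b_k$ has its graph in $M_{k+1}$. Thus the hypothesis holds for $k+1$.

\emph{Step 3: definition of $V$.} Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi>0$ on $(0,\infty)$ and $\chi=1$ on $[1/2,\infty)$. Put $\omega_k(t)=\chi(t-T_k-2)$ and
\[
\Theta_k=\omega_k+(1-\omega_k)\chi(\Psi_k)\quad\text{for }t\leq b_k,\qquad\Theta_k=1\quad\text{for }t\geq b_k.
\]
These functions take values in $[0,1]$. They are locally Lipschitz, and belong to $\mathcal S$ in the strong cases. If $\Theta_k(t,x)<1$, then $(t,x)\in Y_k\subset Z_{k+1}$ and $t<b_k<T_{k+1}$. Hence
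\begin{equation}\label{nest}
\Theta_k(t,x)<1\quad\Longrightarrow\quad\Theta_j(t,x)=0\text{ for all }j>k.
\end{equation}
In the local cases let $\varepsilon_k$ be small weights for $(\Theta_k)$. In the global cases let $\varepsilon_k=1$. There $\Theta_j=0$ on $K_k$ for $j>k$, so the sum below is locally finite. Define
\begin{gather*}
\Phi=\sum_k\varepsilon_k\Theta_k,\qquad c=\sum_k\varepsilon_k\mathbf 1_{[T_k+1,T_k+2]},\qquad C(t)=\int_0^tc,\\
V(t,x)=\Gamma\big(\Phi(t,x)-C(t)\big).
\end{gather*}
The statements about $c$ and the regularity (iii) are immediate. Since $\Theta_k(t,0)=\omega_k(t)\leq\mathbf 1_{[T_k+2,\infty)}(t)$, we have $\Phi(t,0)\leq C(t)$, and so $V(t,0)=0$. Write $a_k=\varepsilon_1+\dots+\varepsilon_k$ and $a_0=0$.

\emph{Step 4: positivity.} Let $t\leq T_k+1$ and $(t,x)\notin M_k$. Then $\Theta_k(t,x)>0$, and (\ref{nest}) gives $\Theta_j(t,x)=1$ for $j<k$. Thus $\Phi(t,x)>a_{k-1}\geq C(t)$ and $V(t,x)>0$.

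In particular $(T_k,T_k+1]\subset E(V)$, so $V$ is recurrently definite. Also $V(t,x)>0$ for $t\in(T_{k-1}+1,T_k+1]$ and $|x|>\varrho_k$, which proves (i). On $K$ we have $\Theta_1=0$, hence $\Phi=0$ and $V=0$. So $T_V\leq T_1$ on $K$, which proves (ii).

\emph{Step 5: the differential inequality.} Let $D$ stand for $D_w$ or $D_s$. Discard the jumps of $c$ and the exceptional times of all the $\Psi_k$, and fix $p=(t,x)$. There are three cases.

If $\Phi(p)\leq C(t)$, then $\Gamma'$ vanishes at $\Phi(p)-C(t)$. Since $\Phi-C$ is locally Lipschitz, $DV(p)=0=-c(t)g(V(p))$.

If $\Phi(p)>C(t)$ and $\Theta_k(p)=1$ for all $k$, then $\Phi$ attains its maximum at $p$. So $V\leq\Gamma(\Phi(p)-C)$ with equality at $p$, and $DV(p)\leq-c(t)g(V(p))$.

Otherwise $\Phi(p)>C(t)$ and there is a first $k$ with $\Theta_k(p)<1$. By continuity and (\ref{nest}), $\Phi\leq a_{k-1}+\varepsilon_k\Theta_k$ near $p$, with equality at $p$. Then $C(t)<\Phi(p)<a_k$, which forces $t<T_k+2$. Hence $\omega_k=0$ near $t$, and
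\[
V\leq\Gamma\big(a_{k-1}+\varepsilon_k\chi(\Psi_k)-C\big)\quad\text{near }p,\text{ with equality at }p.
\]
The chain rule gives
\[
DV(p)\leq g(V(p))\big(\varepsilon_k\chi'(\Psi_k(p))\,D\Psi_k(p)-c(t)\big)\leq-c(t)g(V(p)).
\]
\end{prf}

\begin{thm}[Weak global finite-time stability]\label{wglobal}
Let $F$ satisfy (\ref{F}).
\begin{enumerate}[(a)]
\item Let $V$ be a recurrently definite weak Lyapunov function on $\mathcal O=\R^n$ with $\int_0^\infty c=\infty$. Then from every $(t_0,x_0)$ some solution settles by $T_V(t_0,x_0)<\infty$. If $V$ is continuous, the origin is weak global equi-finite-time stable.
\item If (\ref{L}) holds and the origin is weak global equi-finite-time stable, then for every rate with $G(\infty)=\infty$ there are $c$ and $V$ as in (a) with $V\in\mathcal A$.
\item If the origin is weak global finite-time stable, then for every rate with $G(\infty)=\infty$ there is a possibly discontinuous $V$ as in (a), with $c\equiv1$.
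\end{enumerate}
\end{thm}
\begin{prf}
(a) The set in (\ref{TV}) is unbounded. Let $b>t_0$ belong to it, and choose $R$ so that all solutions from $(t_0,x_0)$ stay in $RB$ up to time $b$. The solution given by Proposition \ref{decay} vanishes at every time $t\leq b$ in that set, hence also at $T_V(t_0,x_0)$. Continue it from there by zero. If $V$ is continuous, then $T_V$ is bounded on compact sets.

(b) This follows from Proposition \ref{construction}.

(c) Let $\tau(t,x)$ be the least time by which some solution from $(t,x)$ settles. By compactness it is attained and lower semicontinuous. The function $V(t,x)=\Gamma(\tau(t,x)-t)$ is positive definite. An optimal solution $y$ satisfies $V(s,y(s))\leq\Gamma(\tau(t,x)-s)$ for $s\geq t$. Lemma \ref{basic}(i) gives $D_wV\leq-g(V)$.

Now let $w\geq V(t,x)$, and continue $y$ backward as a solution. For all $s\geq0$ the point $(y(s),\Gamma(G(w)+t-s))$ lies in $\mathcal Epi\,V(s,\cdot)$. For $s,t,x,w$ in bounded sets, its distance from $(x,w)$ is at most a constant times $|\int_t^s(1+\mu)|$. So the epigraph tube is absolutely continuous.
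\end{prf}

\begin{thm}[Weak local finite-time stability]\label{wlocal}
Let $F$ satisfy (\ref{F}), and consider the following condition.
\begin{enumerate}
\item[(W)] On some $\mathcal O$ there is a continuous, recurrently definite weak Lyapunov function $V$ with $\int_t^\infty c>0$ for all $t$. For every small $\varepsilon>0$ there is $t_\varepsilon$ such that $V(t,x)>0$ whenever $t\geq t_\varepsilon$ and $|x|=\varepsilon$.
\end{enumerate}
If (W) holds with all $t_\varepsilon=0$, the origin is weak local equi-finite-time stable, and the solutions in the definition can be chosen to settle by $T_V(t_0,x_0)$.

If $F$ satisfies (\ref{L}), the origin is weak local equi-finite-time stable if and only if (W) holds. One can then take $V\in\mathcal A$ and any rate with $G(\infty)=\infty$.
\end{thm}
\begin{prf}
Let $\varepsilon\bar B\subset\mathcal O$, and suppose first that $t_0\geq t_\varepsilon$. Take any $T$ with
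\begin{equation}\label{T}
T\in E(V),\qquad T>t_0,\qquad\int_{t_0}^Tc>0.
\end{equation}
Choose $\delta\in(0,\varepsilon)$ so that for $|x_0|<\delta$
\[
V(t_0,x_0)<\min\{V(t,x):t\in[t_0,T],\ |x|=\varepsilon\},\qquad G(V(t_0,x_0))<\int_{t_0}^Tc.
\]
Apply Proposition \ref{decay} with $R=\varepsilon$ and $b=T$. By the first inequality and continuity of $V$, the solution does not reach the sphere $|x|=\varepsilon$ on $[t_0,T]$. By the second inequality it vanishes at $T_V(t_0,x_0)\leq T$. Continue it by zero.

Suppose now that $t_0<t_\varepsilon$ and that (\ref{L}) holds. Lemma \ref{basic}(ii) with $y\equiv0$ gives a solution with $|x|\leq\Lambda|x_0|$ on $[t_0,t_\varepsilon]$. For small $x_0$ the first part applies from time $t_\varepsilon$.

Necessity follows from Proposition \ref{construction}.
\end{prf}

\begin{thm}[Strong local and global finite-time stability]\label{strong}
Let $F$ satisfy (\ref{F}). The origin is strong local equi-finite-time stable if and only if on some $\mathcal O$ there are
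\begin{enumerate}[(a)]
\item a recurrently definite strong Lyapunov function $V$ with $\int_t^\infty c>0$ for all $t$, and
\item a positive definite function $V_0\in\mathcal A$ with $D_sV_0\leq0$ for $x\neq0$.
\end{enumerate}
It is strong global equi-finite-time stable if and only if this holds with $\mathcal O=\R^n$ and $\int_0^\infty c=\infty$.

Under (a) and (b), every solution from $(t_0,x_0)$ settles by $T_V(t_0,x_0)$. This holds for $|x_0|<\delta(t_0)$ in the local case and for all $x_0$ in the global case. In the converse direction any rate with $G(\infty)=\infty$ can be prescribed. Both functions can be taken $C^1$ in $x$, and locally Lipschitz in $(t,x)$ if $\mu$ is locally bounded.
\end{thm}
\begin{prf}
Assume (a) and (b). The function $V_0$ is a strong Lyapunov function with gain zero. By Proposition \ref{decay}, a solution that reaches the origin stays there. Given $t_0$ and $\varepsilon$ with $\varepsilon\bar B\subset\mathcal O$, choose $T$ as in (\ref{T}). For small $x_0$ we have
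\[
V_0(t_0,x_0)<\min\{V_0(t,x):t\in[t_0,T],\ |x|=\varepsilon\},\qquad G(V(t_0,x_0))<\int_{t_0}^Tc.
\]
The estimate (\ref{dec}) for $V_0$ keeps every solution in $\varepsilon B$ on $[t_0,T]$. The estimate for $V$ then shows that it vanishes at $T_V(t_0,x_0)\leq T$. In the global case (\ref{dec}) holds along all solutions at all times, and $T_V$ is bounded on compact sets.

Conversely, Proposition \ref{construction} gives $V$. To obtain $V_0$, make the same change of time. Zero is the only solution from the origin, so Proposition \ref{barrier} applies with $b=j$, $r=1$ and $M=Z=[0,j]\times\{0\}$. Call the resulting function $\Psi^j$. The functions $f_j=(j-t)^+\Psi^j$, extended by zero for $t>j$, belong to $\mathcal S$ and satisfy $D_sf_j\leq0$. With small weights, $V_0=\sum\varepsilon_jf_j$ satisfies (b).
\end{prf}

\begin{rem}\normalfont\
\begin{enumerate}
\item Theorems 2.6, 2.7 and 2.8 of \cite{MNPR} are the special cases of the direct statements in which $E(V)=[0,\infty)$, $t_\varepsilon=0$ and $V_0=V$.
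\item The prefix ``equi'' cannot be removed from the statements with continuous $V$, since the direct theorems yield it. Strong stability with a settling time that is unbounded near the origin, as in the example of \cite{BB}, is not characterized here.
\item If $F$ is autonomous, with $\mu$ constant, then in the local part of Theorem \ref{strong} the functions $V$ and $c$ can be taken periodic in $t$. Rescale time so that $\mu\equiv1$. Choose $\delta>0$ and $T>3$ so that all solutions from $K=[0,3]\times\delta\bar B$ settle by $T$. Build $\Theta_1$ from $T_1=T$ and this $K$ as above. On $\mathcal O=\delta B$ it vanishes for $t\leq3$, so it extends by zero to $t<0$.

Put $\Theta_k(t,x)=\Theta_1(t-(k-1)T,x)$, $T_k=kT$ and $\varepsilon_k=1$. If $\Theta_k(t,x)<1$, then $t<kT+3$, so (\ref{nest}) holds on $\mathcal O$. Steps 3--5 give a strong Lyapunov function on $\mathcal O$ with $(T_k,T_k+1]\subset E(V)$. Both $c$ and $\Phi-C$ are $T$-periodic for $t\geq3$, and it remains to shift time by $3$.
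\end{enumerate}
\end{rem}

The first example shows that the weak converse theorems fail for positive definite continuous functions. The next chapter gives a corresponding example for strong stability.

\begin{exm}\label{ex1}\normalfont
Consider $x_1'=x_2$, $x_2'=-x_1+u$ with $u\in[0,1]$. Conditions (\ref{F}) and (\ref{L}) hold. For $d\in\R^2$ with $|d|\leq\pi/2$, the control
\[
u(t_0+s)=\frac1\pi\big(|d|-d_1\sin s+d_2\cos s\big),\qquad s\in[0,2\pi],
\]
is admissible. It steers $x_0$ to $x_0+d$ and keeps $|x|\leq|x_0|+2|d|$. So the origin is weak local and weak global equi-finite-time stable, and our converse theorems apply.

Every solution from $(0,\eta)$ with $\eta>0$ has $x_1(t_0+s)\geq\eta\sin s>0$ for $s\in(0,\pi)$. Suppose that there is a continuous positive definite weak Lyapunov function whose gain is not zero almost everywhere. For some $t_0$, condition (\ref{T}) holds with $T=t_0+1$. By the proof of Theorem \ref{wlocal}, some solution from $(0,\eta)$ settles by $t_0+1$ when $\eta$ is small. This is a contradiction.
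\end{exm}

The second example shows that (\ref{L}) cannot be omitted.

\begin{exm}\label{ex2}\normalfont
In $\R^2$ consider the closed set
\[
S=\{0\}\cup\bigcup_{j\in\mathbb Z}\{((-1)^js,0):\ 2^j\leq s\leq2^{j+1}\}.
\]
Put $F(x)=\bar B$ on $S$ and $F(x)=\{(-x_2,x_1)/|x|\}$ elsewhere. Then (\ref{F}) holds. A solution can rotate until it meets $S$, move inward along a segment, make a half turn to the next segment, and so on. Its norm does not increase, and it reaches the origin within time $(4\pi+1)|x_0|$. So the origin is weak local and weak global equi-finite-time stable.

Let $V$ be a continuous weak Lyapunov function on some $\mathcal O$, with $\int_0^\infty c>0$. For very negative $j$ consider the solution $z(t)=2^j(\cos2^{-j}t,\sin2^{-j}t)$. On an interval $[t_1,t_2]$ of length less than $2^j\pi$, it misses one of the points $(\pm2^j,0)$. Hence, for $\lambda$ close to $1$ on a suitable side of $1$, the rotation starting from $(t_1,\lambda z(t_1))$ avoids $S$ on $[t_1,t_2]$. It is then the only solution from that point, so it satisfies (\ref{dec}).

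Letting $\lambda\to1$ gives (\ref{dec}) for $z$ on $[t_1,t_2]$, and by concatenation on $[0,\infty)$. Choose $j$ with $G(V(0,z(0)))<\int_0^\infty c$. Then $V(t,z(t))=0$ for all large $t$, so $V$ is not recurrently definite.
\end{exm}

\chapter{Applications to asynchronous neural networks}
In Hopfield's original model \cite{H} the neurons are updated asynchronously. We consider a continuous-time network with this feature and with discontinuous activation:
\begin{equation}\label{nn}
x_i'=a_i(t)\Big(-h_i(t,x_i)+\sum_{j=1}^nb_{ij}(t)w_j\Big),\qquad w_j\in\operatorname{Sgn}(x_j),\qquad i=1,\dots,n.
\end{equation}
Here $\operatorname{Sgn}(s)=\{s/|s|\}$ for $s\neq0$ and $\operatorname{Sgn}(0)=[-1,1]$. The locally integrable function $a_i\geq0$ is the activity of the $i$th neuron, and it may vanish on long intervals. The weights $b_{ij}$ are bounded and measurable, and the $h_i$ are Carath\'eodory functions. We assume
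\begin{equation*}
\int_0^\infty a_i=\infty,\qquad sh_i(t,s)\geq0,\qquad|h_i(t,s)|\leq L(1+|s|),\qquad b_{ii}+\sum_{j\neq i}|b_{ij}|\leq-1.
\end{equation*}
The right-hand side $F$ of (\ref{nn}) satisfies (\ref{F}), and
\begin{equation}\label{sign}
\frac{x_i}{|x_i|}\,v_i\leq-a_i(t)\quad\text{for }v\in F(t,x),\ x_i\neq0.
\end{equation}
In particular $V_0(x)=|x|^2$ satisfies condition (b) of Theorem \ref{strong}.

Choose $0=s_0<s_1<\dots$ with $s_{k+1}>s_k+1$ and $\int_{s_k+1}^{s_{k+1}}a_i\geq1$ for all $i$. Define
\begin{equation*}
\xi_i(t)=\left\{
\begin{array}{ll}
t-s_k,&t\in[s_k,s_k+1],\\
\min\big\{1,\int_t^{s_{k+1}}a_i\big\},&t\in[s_k+1,s_{k+1}],
\end{array}
\right.
\qquad V(t,x)=\sum_{i=1}^nd_i^2,
\end{equation*}
where $d_i=(|x_i|-\xi_i(t))^+$. The functions $\xi_i$ are nonnegative and locally absolutely continuous, so $V\in\mathcal A$ and $V(t,0)=0$. Since $V(s_k,x)=|x|^2$, the function $V$ is recurrently definite.

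If all $\xi_i'(t)$ exist, then $V$ is differentiable at $(t,x)$ for every $x$, and (\ref{sign}) gives
\begin{equation*}
D_sV(t,x)\leq-2\sum_{i=1}^nd_i\big(a_i(t)+\xi_i'(t)\big).
\end{equation*}
On $(s_k,s_k+1)$ the right-hand side is at most $-2\sum d_i\leq-2\sqrt V$. On $(s_k+1,s_{k+1})$ we have $\xi_i'\geq-a_i$ almost everywhere, so it is nonpositive. Thus $V$ is a strong Lyapunov function with $g(v)=\sqrt v$ and $c=2\sum_k\mathbf 1_{[s_k,s_k+1]}$. By Theorem \ref{strong}, the origin is strong global equi-finite-time stable for (\ref{nn}).

Finally, let $n\geq2$ and let the neurons work in turn: $a_i=1$ on $[k,k+1)$ if $k\equiv i\pmod n$, and $a_i=0$ otherwise. Suppose that there is a continuous positive definite weak Lyapunov function whose gain is not zero almost everywhere. Take a Lebesgue point $t_0$ of the gain at which it is positive. Then (\ref{T}) holds for every $T>t_0$. So for each such $T$, some solution from every sufficiently small initial state settles by $T$. This is impossible for $T$ close to $t_0$, because the state of an idle neuron is constant on $[t_0,T]$. Hence this network satisfies the hypotheses of Theorem \ref{strong}, but of none of the three stability theorems of \cite{MNPR}.

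\begin{thebibliography}{99}
\bibitem{A} J.-P. Aubin: Viability Theory. Birkh\"auser, Boston, 1991.
\bibitem{AF} J.-P. Aubin, H. Frankowska: Set-Valued Analysis. Birkh\"auser, Boston, 1990.
\bibitem{BB} S. P. Bhat, D. S. Bernstein: Finite-time stability of continuous autonomous systems. SIAM J. Control Optim. 38 (2000), 751--766.
\bibitem{CLS} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern: Asymptotic stability and smooth Lyapunov functions. J. Differential Equations 149 (1998), 69--114.
\bibitem{De} K. Deimling: Multivalued Differential Equations. De Gruyter, Berlin, 1992.
\bibitem{DF} T. Donchev, E. Farkhi: Stability and Euler approximation of one-sided Lipschitz differential inclusions. SIAM J. Control Optim. 36 (1998), 780--796.
\bibitem{FP} H. Frankowska, S. Plaskacz: A measurable upper semicontinuous viability theorem for tubes. Nonlinear Anal. 26 (1996), 565--582.
\bibitem{HND} W. M. Haddad, S. G. Nersesov, L. Du: Finite-time stability for time-varying nonlinear dynamical systems. Proc. American Control Conference, 2008.
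\bibitem{H} J. J. Hopfield: Neural networks and physical systems with emergent collective computational abilities. Proc. Natl. Acad. Sci. USA 79 (1982), 2554--2558.
\bibitem{IKO} A. Iggidr, B. Kalitine, R. Outbib: Semidefinite Lyapunov functions: stability and stabilization. Math. Control Signals Systems 9 (1996), 95--106.
\bibitem{JP} D. S. Jagt, M. M. Peet: Lyapunov functions can exactly quantify rate performance of nonlinear differential equations. arXiv:2601.01538.
\bibitem{LEPP} F. Lopez-Ramirez, D. Efimov, A. Polyakov, W. Perruquetti: On necessary and sufficient conditions for fixed-time stability of continuous autonomous systems. Proc. European Control Conference, 2018.
\bibitem{MS} M. Maghenem, R. G. Sanfelice: On the converse safety problem for differential inclusions: solutions, regularity, and time-varying barrier functions. arXiv:2201.13107.
\bibitem{MNPR} R. Matusik, A. Nowakowski, S. Plaskacz, A. Rogowski: Finite-time stability for differential inclusions with applications to neural networks. arXiv:1804.08440.
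\bibitem{MP} E. Moulay, W. Perruquetti: Finite time stability of differential inclusions. IMA J. Math. Control Inform. 22 (2005), 465--475.
\bibitem{TP} A. R. Teel, L. Praly: A smooth Lyapunov function from a class-$\mathcal{KL}$ estimate involving two positive semidefinite functions. ESAIM Control Optim. Calc. Var. 5 (2000), 313--367.
\bibitem{Vi} R. Vinter: Convex duality and nonlinear optimal control. SIAM J. Control Optim. 31 (1993), 518--538.
\end{thebibliography}
\end{document}
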